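# The Optimal Speed–Precision Law for Demand-Blind Cargo Delivery in Neuronal Dendritic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sushi-belt picture of dendritic transport, cargo moves without an address and is captured by the synapses that need it. Existing models deliver precisely only by delivering slowly. We determine how much of this trade-off is unavoidable, for a cargo of bounded speed whose motion may have arbitrary memory but does not depend on the demand, and whose capture is local and irreversible. For delivery exactly proportional to demand, one route is the fastest for all demand patterns at once, and its mean travel time is an explicit sum of Wasserstein distances. For every relative tolerance $\varepsilon\le 1/2$, every tree and every number $k$ of tagged synapses, we find the least possible delivery time, averaged over the tagged set, up to absolute constants. A segment with $\nu k$ synapses on its smaller side contributes on the order of $\nu$, $\sqrt\nu$ or $\varepsilon^{-1/2}\ln(2\varepsilon\nu)$ crossings, according as $\nu\le1$, $1\le\nu\le1/\varepsilon$ or $\nu\ge1/\varepsilon$. By contrast, for targets at the tips and small $\varepsilon$, transport that forgets its direction at branching points needs time at least proportional to $1/\varepsilon$. For arbors with power-law subtree sizes, precision costs only a constant factor when the exponent exceeds $1/2$.

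## 1 Introduction

Synapses depend on messenger RNA and other cargo that motors carry from the soma. According to the sushi-belt hypothesis, this cargo circulates through the dendrites without a destination and is retained at synapses tagged by recent activity (Frey and Morris 1997; Doyle and Kiebler 2011). Observed trajectories alternate between runs and pauses (Song et al. 2018). Long-range circulation with sporadic capture has been seen for neuropeptide vesicles in axons (Wong et al. 2012).

The difficulty with such a scheme is that synapses met early shadow those met later. Newby and Bressloff (2009) found that distant targets on a tree are rarely reached, and Bressloff and Levien (2015) proposed reversible delivery as a remedy. Williams et al. (2016) formalized the sushi belt and found a severe trade-off, in which modest precision takes hours or days. Basnarkov (2026) computed absorption probabilities and conditional first-passage times for a Persistent Telegraph Process with Pauses (PTPP) on reconstructed trees. He asked how remote synapses can be supplied efficiently, and proposed target-specific capture probabilities as the next step. Each of these studies fixes a mechanism. To our knowledge, the limit that applies to all mechanisms has not been determined.

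Here we determine it for demand-blind motion with local, irreversible capture. Theorem 1 gives the exact minimal time for perfectly precise delivery. Theorem 2 gives the whole speed–precision curve for tolerances up to $1/2$, on every tree, up to absolute constants. Theorem 3 shows that, for targets at the tips, a $1/\varepsilon$ trade-off is forced by forgetting the direction of motion at branching points, as the PTPP tree model does. Without that restriction, perfect precision takes finite time and obeys a square-root law.

Several ideas come from other fields. Equal service of every tagged set is the min-wise independence of Broder et al. (2000). Lemma 1(b) is known from their work and from random utility theory (Falmagne 1978; Fiorini 2004). Lee (2026), in a different sampling problem, also uses exactness to force empirical marginals given the counts, and obtains an optimal cost in terms of empirical distributions. Our lower bound uses an identity of the kind that Lehmann (1951) used for two-sample tests, and it parallels the order barrier for positive splitting schemes (Sheng 1989). Our upper bound averages over two opposite orders, as in Strang (1963). With one tagged synapse and no precision constraint, the problem is the minimum latency problem (Blum et al. 1994).

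Section 2 sets up the model and presents the results. Section 3 gives a numerical example, and Section 4 discusses their scope. The proofs of Theorems 2 and 3 are in the Supplementary Information.

## 2 Theoretical Model

### 2.1 Demand-blind transport with local capture

The arbor is a finite tree rooted at the soma $o$, with edge lengths $l_e>0$ and path distance $d$. A set $V$ of $n\ge2$ synapses is placed at its vertices. Vertices of degree two are allowed, and several synapses may share a vertex. Let $D_e$ be the set of synapses distal to the edge $e$, and put

$$n_e=|D_e|,\qquad m_e=\min(n_e,n-n_e),\qquad \bar d=\frac1n\sum_{i\in V}d(o,i)=\sum_e l_e\frac{n_e}{n}.$$

A *docking* is an opportunity for capture. A *route* is a random sequence $x_1,x_2,\ldots$ of docking sites in $V$, in which every synapse almost surely occurs infinitely often. We set $x_0=o$. The law of the route may depend on the morphology and may have arbitrary memory, but it does not depend on the demand.

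A *demand* is a vector $q\in[0,1]^V$ with total $\kappa=\sum_iq_i>0$. Each docking at $i$ leads to capture with probability $q_i$, independently of everything else. If $\tau$ is the index of the capturing docking and $v$ is the motor speed, the absorption probabilities and the delivery time are

$$\pi_i(q)=\mathbb P(x_\tau=i),\qquad T(q)=\frac1v\,\mathbb E\sum_{j=0}^{\tau-1}d(x_j,x_{j+1}).$$

Pauses and detours only add time. Lower bounds on $T$ therefore hold for every motion of speed at most $v$, while upper bounds refer to travel time alone.

A route is **$\varepsilon$-precise** if

$$\left|\pi_i(q)-\frac{q_i}{\kappa}\right|\le\varepsilon\,\frac{q_i}{\kappa}\qquad\text{for all }q\text{ and }i. \tag{1}$$

It is **$\varepsilon$-fair** if (1) holds for the all-or-none demands $q=\mathbf 1_S$, where $S\ne\emptyset$ is the set of *tagged* synapses.

Fairness is the weaker requirement. It depends only on the order $\sigma_1,\ldots,\sigma_n$ of first dockings, and deleting repeated dockings does not increase $T(\mathbf 1_S)$.

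Lower bounds for fair routes also cover more general capture rules. Suppose that untagged synapses never capture, and that capture at a tagged synapse has a probability depending arbitrarily on the cargo's past motion. Toss all capture coins in advance as though every synapse were tagged, and call the successes dockings. If delivery is certain for every $S$, this gives an order of first dockings as above.

### 2.2 Relationships for the absorption probabilities

Let $K_j\in\mathbb N^V$ count the occurrences of each synapse in $x_1,\ldots,x_j$. For $a\in\mathbb N^V$ with $|a|=\sum_i a_i=j$, write $\mathrm{Mult}(a)=n^{-j}j!/\prod_ia_i!$.

**Lemma 1.** (a) *A route is $0$-precise if and only if*

$$\mathbb P(K_j=a,\ x_{j+1}=i)=\mathrm{Mult}(a)/n\qquad\text{for all }j\ge0,\ |a|=j,\ i\in V. \tag{2}$$

(b) *Let $f_i(U)$ be the probability that the set preceding $i$ in $\sigma$ is exactly $U$. A route is $0$-fair if and only if all $f_i(U)$ equal their values for a uniformly random order.*

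*Proof.* (a) Put $z_i=1-q_i$. Then

$$\pi_i(q)=q_i\sum_a\mathbb P(K_{|a|}=a,\ x_{|a|+1}=i)\,z^a,\qquad \frac{q_i}{\kappa}=\frac{q_i}{n-\sum_rz_r}=q_i\sum_a\frac{\mathrm{Mult}(a)}{n}z^a .$$

Thus (2) implies precision. Conversely, two power series that agree on $[0,1)^V$ have the same coefficients.

(b) For $i\in S$ we have $\pi_i(\mathbf 1_S)=\sum_{U\subseteq V\setminus S}f_i(U)$. These equations determine $f_i(U)$ by induction on $|U|$, and the uniformly random order is $0$-fair. ∎

In particular, every $0$-precise route satisfies

$$\mathbb P(\tau=j+1,\ x_\tau=i)=\frac{q_i}{n}\Big(1-\frac\kappa n\Big)^j. \tag{3}$$

So the age of delivered cargo, counted in dockings, has the same law at every synapse.

### 2.3 Relationships for the minimal delivery time

Independent uniform dockings satisfy (2), but they are far apart. Condition (2) only asks the next docking to be independent of the *unordered* past. It can still be strongly correlated with the current position.

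Let $\mu_U$ be the uniform law on $U\subseteq V$, and let $\mu=\mu_V$. The Wasserstein distance $W(\mu',\mu'')$ is the minimum of $\mathbb E\,d(x,y)$ over couplings with $x\sim\mu'$ and $y\sim\mu''$.

**Theorem 1 (exact optimum).** (a) *Let $y_1,y_2,\ldots$ be independent with law $\mu$, and let $\hat\mu_j$ be the empirical law of $y_1,\ldots,y_j$. Every $0$-precise route satisfies, for every demand $q$,*

$$vT(q)\ \ge\ \bar d+\sum_{j\ge1}\mathbb E\Big[W(\hat\mu_j,\mu)\prod_{r\le j}(1-q_{y_r})\Big]. \tag{4}$$

*One $0$-precise route attains equality for all $q$.*

(b) *Let $U_j$ be a uniformly random $j$-subset of $V$. Every $0$-fair route satisfies, for every $S\neq\emptyset$,*

$$vT(\mathbf 1_S)\ \ge\ \bar d+\sum_{j=1}^{n-1}\mathbb E\big[W(\mu_{U_j},\mu_{V\setminus U_j})\,\mathbf 1\{U_j\cap S=\emptyset\}\big]. \tag{5}$$

*One $0$-fair route attains equality for all $S$.*

*Proof.* (a) By (2), $x_1\sim\mu$, which accounts for $\bar d$. For $j\ge1$, equation (2) at index $j-1$ gives

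$$\mathbb P(K_j=a,\ x_j=i)=\mathrm{Mult}(a)\,a_i/j. \tag{6}$$

Hence, given $K_j=a$, the site $x_j$ has law $a/j$ and $x_{j+1}$ has law $\mu$. Their mean distance is at least $W(a/j,\mu)$. Given the route, this step is made with probability $z^{K_j}$, which depends on $K_j$ alone. Since $K_j$ is multinomial, summing over $j$ proves (4).

For equality, fix an optimal coupling of $a/|a|$ and $\mu$ for each $a\ne0$. Draw $x_1$ from $\mu$. Given the past, draw $x_{j+1}$ from the coupling for $K_j$, conditioned on its first coordinate being $x_j$. If (2) holds at index $j-1$, then (6) holds. So, given $K_j$, the pair $(x_j,x_{j+1})$ has exactly the chosen coupling as its law, and (2) holds at index $j$. By induction, (2) holds throughout and every step is optimal. Each coordinate of $K_j$ is nondecreasing and binomial, so it tends to infinity, and the sequence is a route.

(b) By Lemma 1(b), the set $U=\{\sigma_1,\ldots,\sigma_j\}$ is uniform. Given $U$, the site $\sigma_j$ has law $\mu_U$ and $\sigma_{j+1}$ has law $\mu_{V\setminus U}$. The step is made exactly when $U\cap S=\emptyset$, which proves (5). Optimal couplings of $\mu_U$ and $\mu_{V\setminus U}$ give equality by the same induction. The resulting order is then repeated indefinitely. ∎

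The proof is valid on any network, including one with loops. On a tree (see Evans and Matsen 2012),

$$W(\mu',\mu'')=\sum_el_e\,|\mu'(D_e)-\mu''(D_e)|. \tag{7}$$

Every coupling crosses $e$ with probability at least $|\mu'(D_e)-\mu''(D_e)|$. By (7), an optimal coupling crosses it with exactly this probability, and in one direction only.

The optimal route is therefore a persistent walk: it leaves a subtree only when that subtree has received more than its share of dockings. This resembles the lifted chain of Diaconis et al. (2000).

For a uniform demand $q_i\equiv q_0\to0$ on a fixed tree, the optimum has a simple form. By the central limit theorem, $\mathbb E|\hat\mu_j(D_e)-\mu(D_e)|\sim n^{-1}\sqrt{2n_e(n-n_e)/(\pi j)}$. Also $\sum_j(1-q_0)^jj^{-1/2}\sim\sqrt{\pi/q_0}$. Provided that the synapses do not all share a vertex, this gives

$$vT\sim\sqrt{\frac2{q_0}}\;\Sigma,\qquad \Sigma=\sum_el_e\frac{\sqrt{n_e(n-n_e)}}{n}. \tag{8}$$

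### 2.4 Speed–precision law throughout the dendritic tree

For $0\le\varepsilon\le1/2$ put $\phi_\varepsilon(w)=\min\{w,\sqrt w,\varepsilon^{-1/2}\}$, where $0^{-1/2}=\infty$. Define

$$\Phi_\varepsilon(\nu)=\int_0^\nu\phi_\varepsilon(w)\frac{dw}{w}=\begin{cases}\nu,&\nu\le1,\\ 2\sqrt\nu-1,&1\le\nu\le1/\varepsilon,\\ \varepsilon^{-1/2}\big(2+\ln(\varepsilon\nu)\big)-1,&\nu\ge1/\varepsilon,\end{cases}$$

and

$$F_\varepsilon(\kappa)=\bar d+\sum_el_e\,\Phi_\varepsilon(m_e/\kappa).$$

**Theorem 2 (speed–precision law).** *There are absolute constants $c,C>0$ such that the following hold for every tree, every placement of synapses and every $\varepsilon\in[0,1/2]$.*

(a) *For every $\varepsilon$-fair route and every $k\in\{1,\ldots,n\}$, the average of $vT(\mathbf 1_S)$ over all $k$-subsets $S$ is at least $cF_\varepsilon(k)$.*

(b) *There is an $\varepsilon$-precise route with $vT(q)\le CF_\varepsilon(\kappa)$ for every demand $q$.*

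Thus a single route is optimal up to a constant for all $k$ at once. Graded demand costs only a constant factor more than all-or-none demand, and the worst tagged set costs only a constant factor more than the average one.

The tolerance matters only on edges with $m_e/k>1/\varepsilon$. On all other edges, approximate delivery is as costly as perfect delivery, up to a constant. The logarithm arises because the same route must also be fair when many more than $k$ synapses are tagged. The proof is in Supplements A and B.

### 2.5 Transport with limited memory

In this subsection the synapses are the tips of the tree, one per tip, as in Basnarkov (2026). A mechanism has *direction memory* if:

- its completed edge traversals form a time-homogeneous Markov chain on directed edges;
- after each arrival at a tip $i$, the cargo docks there a random number of times, independently of everything else and with a law depending only on $i$.

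It is *forgetful* if, in addition, the law of each traversal, including the first, depends only on the current vertex. We assume that the dockings form a route. Write $L(q)$ for the mean length of all traversals completed before capture.

The PTPP tree model, with tips that reflect uncaptured cargo, is forgetful. This remains true if its persistence parameters and branch-choice probabilities are tuned separately at every location.

**Theorem 3.** *Let the synapses be the tips, and let $|S|=k\ge1$.*

(a) *A forgetful mechanism that is $\varepsilon$-fair, with $0<\varepsilon\le1/10$, satisfies*

$$L(\mathbf 1_S)\ge\frac1{45k\varepsilon}\sum_{e:\,2\le n_e<n}l_en_e .$$

(b) *A $\tfrac12$-fair mechanism with direction memory satisfies $L(\mathbf 1_S)\ge\frac1{24k}\sum_el_em_e$. Some $0$-precise mechanism with direction memory has $L(q)\le2\bar d+\frac2\kappa\sum_el_em_e$ for all $q$.*

The proof is in Supplement C. For an edge with $m_e\ge2$ and $\nu=m_e/k\ge1$, the three levels of memory compare as follows.

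| Memory | Order of the necessary number of crossings |
|---|---|
| Forgetful | at least $\nu/\varepsilon$ |
| Direction only | $\nu$, even for $\varepsilon=0$ |
| Unrestricted | $\Phi_\varepsilon(\nu)\le2\sqrt\nu$ |

### 2.6 Asymptotic regimes

For an unbranched dendrite of length $\ell$ with equally spaced synapses, concavity of $\Phi_\varepsilon$ gives $F_\varepsilon(k)\asymp\ell\,\Phi_\varepsilon(n/k)$. Here $\asymp$ means equality up to constant factors.

For a branched arbor, let $\Lambda(m)$ be the total length of the edges with $m_e\ge m$.

**Corollary.** *Suppose that $\Lambda(m)\asymp\ell m^{-\gamma}$ for $1\le m\le n/4$, where $0<\gamma<1$. Let $1\le k\le n/8$, $\varepsilon\le1/2$ and $Q=\min(1/\varepsilon,n/k)$. Then*

$$F_\varepsilon(k)\asymp\bar d+\ell k^{-\gamma}\times\begin{cases}1,&\gamma>1/2,\\ \ln Q,&\gamma=1/2,\\ Q^{1/2-\gamma},&\gamma<1/2,\end{cases}$$

*with constants depending only on $\gamma$ and on those in the hypothesis.*

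*Proof.* We have $F_\varepsilon(k)-\bar d=\int_0^\infty\Lambda(kw)\phi_\varepsilon(w)\,dw/w$. The function $\Lambda$ is nonincreasing, is constant on $(0,1]$ and vanishes beyond $n/2$. So $\Lambda(m)=O(\ell m^{-\gamma})$ for all $m>0$. Integrating separately over $w\le1$, $1\le w\le Q$ and $Q\le w\le n/k$ gives the upper bound. For the lower bound, integrate from $1$ to $\min(1/\varepsilon,n/(4k))$, which is at least $\max(2,Q/4)$. ∎

Sufficiently bushy arbors therefore have no intrinsic speed–precision trade-off beyond a constant factor.

## 3 Numerical example

Consider a dendrite of length $500\,\mu\mathrm m$ with the soma at one end. It carries $n=1000$ equally spaced synapses on spines of negligible length. Let $v=1\,\mu\mathrm m/\mathrm s$, and tag $k=10$ synapses at random.

We first bound the optimum (5). Equation (7) and the hypergeometric variance give

$$\mathbb E\,W(\mu_{U_j},\mu_{V\setminus U_j})\le\frac{n\Sigma}{\sqrt{j(n-j)(n-1)}} .$$

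A random $k$-set avoids $U_j$ with probability at most $(1-j/n)^k$. The average of the right side of (5) is therefore at most

$$\bar d+\Sigma\sqrt{\frac{n}{n-1}}\sum_{j\ge1}j^{-1/2}e^{-(k-1/2)j/n}\le\bar d+n\Sigma\sqrt{\frac{\pi}{(n-1)(k-1/2)}} .$$

Here $\bar d\approx250\,\mu\mathrm m$ and $\Sigma\approx196\,\mu\mathrm m$. For comparison, a uniformly random order makes on average $90$ steps after the first, of mean length $167\,\mu\mathrm m$. Together with Theorem 3(a), this gives the following times.

| Mechanism | Tolerance | Mean delivery time |
|---|---|---|
| Any forgetful mechanism | 0.1% | more than 6 days |
| Any forgetful mechanism | 1% | more than 15 hours |
| Uniformly random order | 0 | about 4.2 hours |
| Optimal route of Theorem 1(b) | 0 | less than 64 minutes |

## 4 Conclusions

For demand-blind transport with local, irreversible capture, the time needed for perfect precision is now known exactly. The time needed at any tolerance up to $1/2$ is known up to absolute constants on every tree. The $1/\varepsilon$ trade-off of forgetful transport cannot be removed by tuning persistence within segments. It is removed by carrying the direction of motion through branching points, and further memory reduces the linear cost to a square root.

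The optimal routes use the morphology and keep many counters, so they are benchmarks and are not proposed as molecular mechanisms. The exponent $1/2$ in $\varepsilon$ needs much less: Supplement B.4 obtains it with a direction bit and a lap counter. The constants in Theorem 2 have not been optimized.

Demand-dependent motion, release after capture and interactions between cargoes lie outside the model. Fair delivery faster than the lower bounds would indicate that the cell uses some such additional mechanism.

# Supplementary Information

We write $\phi=\phi_\varepsilon$ and $\Phi=\Phi_\varepsilon$. Since $\phi(w)$ is nondecreasing and $\phi(w)/w$ is nonincreasing,

$$\phi(w)\le\Phi(w)\le w,\qquad \tfrac12\phi(w)\le\Phi(w)-\Phi(w/2)\le\phi(w). \tag{S1}$$

For the same reason, multiplying the argument of either function by $\lambda\ge1$ multiplies its value by at most $\lambda$.

## A Lower bound in Theorem 2

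Replace the route by its order $\sigma$ of first dockings, and let $S$ be an independent uniform $k$-set. Let $N_e$ be the number of crossings of $e$ before capture. The average of $vT(\mathbf 1_S)$ is at least $\sum_el_e\,\mathbb EN_e$.

The edge is crossed whenever the first element of $D_e\cup S$ in $\sigma$ lies in $D_e$. Fairness for the tagged set $D_e\cup S$ gives

$$\mathbb EN_e\ge\frac{n_e}{2(n_e+k)}\ge\frac{n_e}{4n}. \tag{S2}$$

This accounts for $\bar d$. It remains to show that $\mathbb EN_e$ is at least an absolute constant times $\Phi(m/k)$ when $m=m_e\ge1$.

### A.1 Random tags

Let $A$ be the set of synapses on the smaller side of $e$. Let $B=V\setminus A$ and $m'=|B|\ge m$.

Encode $\sigma$ as a staircase $\Gamma$ from $(0,0)$ to $(1,1)$ in the $(X,Y)$ plane. A docking in $A$ is a horizontal step of length $1/m$, and a docking in $B$ is a vertical step of length $1/m'$. Each corner of $\Gamma$ corresponds to a crossing of $e$.

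Take $s,t\ge1$ with $\theta=(s+t)/m\le1$. As a test, tag synapses independently, with probability $p=1-e^{-s/m}$ in $A$ and $p'=1-e^{-t/m'}$ in $B$. The probabilities that a first tagged synapse exists and lies in $A$, or in $B$, are

$$P_A(s,t)=\mathbb E\int_\Gamma se^{-sX-tY}dX,\qquad P_B(s,t)=\mathbb E\int_\Gamma te^{-sX-tY}dY .$$

Indeed, the integral over one step is the probability that its synapse is the first tagged one.

By fairness, $P_A$ is at most $1+\varepsilon$ times its value for a uniform order. Generating that order from independent uniform times shows that this value is

$$\int_0^1mp\,(1-pu)^{m-1}(1-p'u)^{m'}du .$$

Now $mp\le s$, and

$$(m-1)p+m'p'\ge s+t-\frac{s^2+t^2+2s}{2m}\ge(s+t)(1-\theta/2).$$

Use $1-x\le e^{-x}$ in the integral, together with $(1+\varepsilon)/(1-\theta/2)\le1+\varepsilon+2\theta$. The calculation for $B$ is the same, with $2t$ in place of $2s$. We obtain

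$$\max\Big\{\frac{P_A(s,t)}{s},\frac{P_B(s,t)}{t}\Big\}\le(1+\varepsilon+2\theta)\,\frac{1-e^{-s-t}}{s+t}. \tag{S3}$$

### A.2 Precision forces many corners

For $1\le s\le m/3$, let $J_s$ count the corners with $1/s<X+Y\le2/s$. We claim that

$$1+\mathbb EJ_s\ge c_1\phi(m/s) \tag{S4}$$

for an absolute constant $c_1>0$.

Put $\xi=e^{-sX}$ and $\eta=e^{-sY}$. Both are nonincreasing along $\Gamma$, and

$$P_A(s,2s)=\mathbb E\int_\Gamma\eta^2|d\xi|,\qquad P_B(2s,s)=\mathbb E\int_\Gamma\xi^2|d\eta| .$$

With $G=\xi^2\eta+\xi\eta^2-(\xi^3+\eta^3)/3$, differentiation gives

$$(\xi-\eta)^2(|d\xi|+|d\eta|)=2\big(\eta^2|d\xi|+\xi^2|d\eta|\big)+dG .$$

Along every staircase, $G$ changes by $-\frac43(1-e^{-3s})$. Hence (S3) yields

$$\mathbb E\int_\Gamma(\xi-\eta)^2(|d\xi|+|d\eta|)\le\tfrac43\delta,\qquad\delta=\varepsilon+6s/m .$$

Parametrize $\Gamma$ by $r=s(X+Y)$, and put $\zeta=s(X-Y)$. For $1\le r\le2$ we have $|\xi-\eta|\ge e^{-2}|\zeta|$ and $|d\xi|+|d\eta|\ge e^{-2}dr$. Therefore $\mathbb E\int_1^2\zeta^2dr\le\frac43e^6\delta$.

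Between corners $\zeta$ has slope $\pm1$, so a straight stretch of length $b$ contributes at least $b^3/12$ to this integral. There are at most $1+J_s$ stretches, of total length one. By convexity,

$$\int_1^2\zeta^2dr\ge\frac1{12(1+J_s)^2}.$$

Jensen's inequality gives $1+\mathbb EJ_s\ge(4e^3)^{-1}\delta^{-1/2}$, which implies (S4).

### A.3 Corners occur at every scale

We next remove the additive $1$ in (S4). Let $s\ge1$ and $129s\le m$. Suppose that $\Gamma$ has no corner in the range

$$\frac1{128s}<X+Y\le\frac2s. \tag{S5}$$

If $\Gamma$ is horizontal there, then $X$ reaches $1/s$ while $Y\le1/(128s)$. In that case

$$\int_\Gamma se^{-sX-128sY}dX\ge e^{-1}(1-e^{-1})>\tfrac15 .$$

By (S3), the mean of this integral is at most $4/129$. The horizontal case thus has probability at most $20/129$. The same holds for the vertical case, using $P_B(128s,s)$. So (S5) contains a corner with probability at least $1/2$.

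### A.4 Summation over scales

Put $\nu=m/k$ and $s_i=4k\,2^i$. Let $I$ be the number of indices $i\ge0$ with $s_i\le m/3$.

If $I<8$, then $\nu<1536$, and (S2) gives $\mathbb EN_e\ge\nu/(2(1+\nu))\ge\Phi(\nu)/3074$.

Suppose that $I\ge8$, and put $J=\sum_{i<I}J_{s_i}$. The corresponding windows are disjoint. Any eight consecutive ones form a range (S5) with $129s\le m$. Thus $\mathbb EJ\ge\frac12\lfloor I/8\rfloor\ge I/32$, and (S4) gives

$$33\,\mathbb EJ\ge I+\mathbb EJ\ge c_1\sum_{i<I}\phi(m/s_i).$$

The arguments $m/s_i$ decrease by factors of two from $\nu/4$ to a number in $[3,6)$, where $\Phi\le6\le6\phi$. By (S1),

$$\Phi(\nu)\le4\Phi(\nu/4)\le24\sum_{i<I}\phi(m/s_i).$$

Finally, a corner counted in $J$ occurs after $j=mX+m'Y\le n(X+Y)\le n/(2k)$ dockings. Given $\sigma$, the set $S$ avoids these $j$ synapses with probability at least $1-jk/n\ge1/2$. In that event the crossing is made. Hence

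$$\mathbb EN_e\ge\tfrac12\mathbb EJ\ge c_1\Phi(\nu)/1584 .$$

Together with (S2), this proves Theorem 2(a). ∎

## B Upper bound in Theorem 2

### B.1 Construction

Assume first that $\varepsilon>0$, and let $R=\lceil\varepsilon^{-1/2}\rceil\le2\varepsilon^{-1/2}$. List the synapses in depth-first order, so that every $D_e$ is an interval.

The route is a concatenation of independent finite lists of dockings, called *epochs* and numbered $g=0,1,\ldots$. Epoch $g$ has an *exposure* $t_g$, where $t_0=1/n$ and $t_g=2^{g-1}/n$ for $g\ge1$. The total exposure before epoch $g$ is $u_0=0$, and $u_g=t_g$ for $g\ge1$. Exposure is an auxiliary clock, distinct from travel time.

An epoch of exposure $t$ is built as follows.

1. Put $M=\lceil R^2/t\rceil$. If $n<2M$, take all of $V$ as one *piece*. Otherwise cut the depth-first list into consecutive pieces, each of size between $M$ and $2M-1$.
2. On each piece $P$, independently run the optimal route of Theorem 1(a) for the synapse set $P$. Label its dockings by the successive points of an independent Poisson process of rate $|P|$. Keep those with labels in $[0,t]$.
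3. Cut $[0,t]$ into $R$ *rounds* of length $h=t/R$. The dockings of one piece in one round, in their original order, form a *batch*.
4. Execute the rounds in order. Within each round, execute the batches in depth-first order or in the opposite order, according to a fresh fair coin.

Each synapse occurs in each epoch with probability at least $1-e^{-1/n}$, so this defines a route.

### B.2 Absorption probabilities

Fix a demand $q$ and a synapse $i$ with $q_i>0$. In a given epoch, let $a$ be the total demand in its piece $P$. Let $b$ and $b'$ be the totals before and after $P$ in the depth-first list, so that $a+b+b'=\kappa$.

Toss all capture coins in advance. By (3) and the Poisson labelling, the first success in $P$ is at $i$ with label in $du$ with probability $q_ie^{-au}du$. Different pieces are independent. Consequently, a round preceded by total exposure $u$ is reached with probability $e^{-\kappa u}$.

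Given that the round is reached, it ends in capture at $i$ with probability

$$q_i\frac{1-e^{-ah}}{a}\cdot\frac{e^{-bh}+e^{-b'h}}2=q_ihe^{-\kappa h/2}\left[\frac{\sinh(ah/2)}{ah/2}\cosh\frac{(b-b')h}2\right].$$

Exact proportionality would instead give

$$\frac{q_i}\kappa(1-e^{-\kappa h})=q_ihe^{-\kappa h/2}\left[\frac{\sinh(\kappa h/2)}{\kappa h/2}\right].$$

Both brackets lie in $[1,\cosh(\kappa h/2)]$. This follows from $(\sinh x)/x\le\cosh x$ and $\cosh x\cosh y\le\cosh(|x|+|y|)$. The two probabilities therefore differ by at most

$$q_ihe^{-\kappa h/2}\big(\cosh(\kappa h/2)-1\big)=\tfrac12q_ih\,(1-e^{-\kappa h/2})^2\le q_i\kappa^2h^3/8 .$$

Sum over all rounds with the weights $e^{-\kappa u}$. The exactly proportional terms telescope to $q_i/\kappa$. With $w_g=\kappa t_g$, we obtain

$$\Big|\frac{\kappa\,\pi_i(q)}{q_i}-1\Big|\le\frac1{8R^2}\Big(w_0^3+\sum_{g\ge1}w_g^3e^{-w_g}\Big).$$

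Here $w_0\le1$. Also $w^3e^{-w}\le\frac{24}7\int_{w/2}^wy^2e^{-y}dy$, so the sum over $g\ge1$ is at most $48/7<7$. The relative error is thus at most $R^{-2}\le\varepsilon$.

### B.3 Number of crossings

Let $N_e$ count the crossings of $e$ before capture. The first step crosses $e$ with probability at most $\frac32n_e/n$, by precision for $q\equiv1$. If $m_e=0$, no other step crosses $e$.

Otherwise let $A$ be the smaller side of $e$, of size $m=m_e$. Let $H_g$ be the number of maximal runs of consecutive $A$-dockings in the list of epoch $g$. Every later crossing enters or leaves such a run, in an epoch that has been reached. Since the epochs are independent,

$$\mathbb EN_e\le\frac{3n_e}{2n}+2\sum_{g\ge0}e^{-\kappa u_g}\,\mathbb EH_g. \tag{S6}$$

Fix an epoch of exposure $t$, and put $\psi=\min\{mt,\sqrt{mt},R\}\le2\phi(mt)$. We show that $\mathbb EH_g\le8\psi$.

*Crossings within a piece.* Call a piece *split* if it meets both sides of $e$. At most two pieces are split. For a split piece $P$, let $m_P$ be the size of its smaller part. Then $m_P\le\min(m,M-1)$, so $m_Pt\le\min(mt,R^2)$.

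By (7), step $j$ of the piece's own route crosses $e$ with probability

$$\mathbb E\Big|\frac{\mathrm{Bin}(j,m_P/|P|)}{j}-\frac{m_P}{|P|}\Big|\le\min\Big\{\frac{2m_P}{|P|},\sqrt{\frac{m_P}{j|P|}}\Big\}.$$

The number of dockings kept is independent of this route and has mean $|P|t$. Summing over $j$ and applying Jensen's inequality bounds the mean number of these crossings by $2\min(m_Pt,\sqrt{m_Pt})\le2\psi$. The split pieces together contribute at most $4\psi$.

*Remaining runs.* A run that does not begin with one of these crossings begins at the first docking of a batch. There are three cases.

- **One piece.** The epoch is the piece's own route, so only its first docking needs counting. That docking exists and lies in $A$ with probability at most $\min(1,mt)\le\psi$.
- **Several pieces and $m\ge M$.** The pieces contained in $A$ form at most two consecutive blocks. In each round, each block and each split piece starts at most one such run. The total is at most $4R$, which equals $4\psi$ because $mt\ge R^2$.
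- **Several pieces and $m<M$.** Only split pieces meet $A$. Each docking of a piece's route is uniform on the piece and independent of the labels. So a batch begins in $A$ with probability at most $m/M\le mt/R^2$. The mean total is at most $2mt/R$, which is at most $2\psi$ because $mt<R^2$.

Hence $\mathbb EH_g\le8\psi\le16\,\phi(mt_g)$.

*Sum over epochs.* Put $\nu=m/\kappa$, and consider $\sum_ge^{-\kappa u_g}\phi(mt_g)$. The term $g=0$ is at most $\Phi(\nu)$. By (S1), the terms with $g\ge1$ and $w_g\le1$ sum to at most $2\Phi(\nu)$. The other terms sum to at most

$$\phi(\nu)\sum_{g\ge1}w_ge^{-w_g}\le2\Phi(\nu),$$

because $we^{-w}\le2\int_{w/2}^we^{-y}dy$. Thus (S6) gives

$$\mathbb EN_e\le\frac{3n_e}{2n}+160\,\Phi(m_e/\kappa).$$

Multiplying by $l_e$ and summing proves Theorem 2(b) for $\varepsilon>0$, with $C=160$.

For $\varepsilon=0$, use one piece in every epoch. Delivery is then exactly proportional by (3), and the one-piece estimate holds with $\psi=\min(mt,\sqrt{mt})$. ∎

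### B.4 A route with little memory

Section B.2 does not use the sizes of the pieces, so it also applies when every synapse is its own piece. The cargo can then make full depth-first laps, each in a random direction. It docks a $\mathrm{Poisson}(h)$ number of times at each synapse, and updates $h$ every $R$ laps.

This route is $\varepsilon$-precise. The mean number of laps begun is at most $R\sum_ge^{-\kappa u_g}=O(\varepsilon^{-1/2}\ln(2n/\kappa))$.

## C Proof of Theorem 3

Fix an edge $e$ with $1\le n_e<n$. A *stay* lasts from an anterograde traversal of $e$ to the next retrograde one. By the Markov property, the stays have a common law and each is independent of the past. Let $p(U)$ be the probability that a stay contains a docking in $U\subseteq D_e$, and put $p^*=\max_{i\in D_e}p(\{i\})$.

For a tagged set $S'$ that meets $D_e$, the probability of capture in $D_e$ equals $p(S'\cap D_e)$ times the mean number of stays begun before capture. This probability is at least $(1-\varepsilon)|S'\cap D_e|/|S'|$, whereas $p(S'\cap D_e)\le|S'\cap D_e|\,p^*$.

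Adding a tag can only shorten the journey. Applying these bounds to $S'=S\cup\{i\}$ with $i\in D_e$, we find that the mean number of traversals of $e$ under $S$ is at least

$$\frac{1-\varepsilon}{2k\,p^*}. \tag{S7}$$

### C.1 Forgetful transport

Assume that $n_e\ge2$. Let $u$ and $w$ be the proximal and distal ends of $e$. Neither is a synapse.

At each visit to $w$, the cargo moves to $u$ with a fixed probability $\theta>0$. Otherwise it makes an excursion below $w$. Let $g(U)$ be the probability that it makes an excursion which docks in $U$. Then the odds

$$\omega(U)=\frac{p(U)}{1-p(U)}=\frac{g(U)}\theta$$

are subadditive in $U$.

Fix a synapse $j\notin D_e$. Let $b_0$ and $b_1$ be the probabilities of docking at $j$ before traversing $e$, starting from $o$ and from $u$ respectively. Every path from $o$ to $w$ passes through $u$, so $b_0\ge b_1$. Also $b_1>0$, because $j$ is docked infinitely often, and $b_0<1$ by fairness.

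Tag $U\cup\{j\}$, where $\emptyset\ne U\subseteq D_e$. Summing a geometric series gives the probability of capture in $U$:

$$\frac{(1-b_0)\,p(U)}{1-(1-p(U))(1-b_1)}=\frac{(1-b_0)\,\omega(U)}{\omega(U)+b_1}.$$

The ratio of the capture probability at $j$ to that in $U$ is therefore $\lambda_0+\lambda_1/\omega(U)$, where $\lambda_r=b_r/(1-b_0)$ and $\lambda_1\le\lambda_0$. By fairness, this ratio lies between $1/(\rho|U|)$ and $\rho/|U|$, where $\rho=(1+\varepsilon)/(1-\varepsilon)$.

Let $\omega^*=\max_i\omega(\{i\})$, so that $\omega(D_e)\le n_e\omega^*$. Taking $U=D_e$, and then the maximizing singleton, gives

$$\rho\ge n_e\lambda_0+\lambda_1/\omega^*,\qquad\lambda_0+\lambda_1/\omega^*\ge1/\rho .$$

For $\varepsilon\le1/10$, subtraction yields $(n_e-1)\lambda_0\le\rho-1/\rho\le4.05\,\varepsilon$. In particular $1/\rho-\lambda_0\ge0.41$. Hence

$$p^*\le\omega^*\le\frac{\lambda_0}{1/\rho-\lambda_0}\le\frac{10\varepsilon}{n_e-1}\le\frac{20\varepsilon}{n_e}.$$

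By (S7), the edge is traversed at least $n_e/(45k\varepsilon)$ times on average. This proves (a).

### C.2 Direction memory

Let $b$ be the probability that a docking outside $D_e$ precedes the first stay. Tagging all of $V$ shows that $1-b\ge\mathbb P(x_1\in D_e)\ge n_e/(2n)$.

Tagging $(V\setminus D_e)\cup\{i\}$, with $i\in D_e$, shows that

$$(1-b)\,p(\{i\})\le\frac{3}{2(n-n_e)}.$$

Thus $p^*\le3n/(n_e(n-n_e))\le6/m_e$, and (S7) gives the lower bound in (b).

For the upper bound, let $o'$ be the deepest vertex with more than $n/2$ synapses at or below it. It is not a tip, and $d(o,o')\le2\bar d$. For every edge $e$, the side away from $o'$ contains $m_e$ synapses.

Let the cargo first travel to $o'$. From there it moves outward, choosing each edge in proportion to the number of synapses behind it. It docks once at the tip it reaches, returns to $o'$, and repeats. This rule needs only direction memory.

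The dockings are independent and uniform, so the route is $0$-precise. The mean number of trips is $n/\kappa$, and a round trip has mean length $\frac2n\sum_el_em_e$. Wald's identity gives the stated bound. ∎
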